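# The Optimal Robustness of Multi-modal Contrastive Learning to Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-modal contrastive learning (MMCL) produces zero-shot classifiers that are unusually robust to distribution shift. It is disputed whether the data, the captions or the loss is responsible. We separate the three for arbitrary training distributions, test distributions and captioning processes, with nonlinear images and encoders. First, we show that the minimax excess test error from $n$ image-caption pairs, for a model of complexity $d$, equals $\omega(\sqrt{d/n})$ up to absolute constants. Here $\omega$ is an explicit function that measures how strongly a feature left undescribed by the training captions can correlate with the test label. With labels alone, this error never falls below a constant times the size of the shift. Second, we analyze the softmax CLIP loss with batch size $B\le d$, on data whose pointwise mutual information is at most $\log M$. A single model trained to statistical precision, and read out with positively and negatively weighted prompts, has excess error $O\big(\omega(\sqrt{(1+M/B)\,d/n})\big)$ for every task and every shift. CLIP is therefore minimax optimal once $B\ge M$, and we prove that the factor $1+M/B$ is necessary. As applications, we obtain nearly parametric rates on domains absent from training, and determine how the sample complexity depends on caption richness.

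## 1 Introduction

A classifier trained on cows in pastures may fail on a cow at the beach. Radford et al. (2021) found that zero-shot classifiers obtained from CLIP suffer much less from such shifts than supervised classifiers. The experiments of Fang et al. (2022) attribute the gain to the training images, and find little effect from language supervision or the contrastive loss.

Xue et al. (2024) argue that the loss and the captions do matter. They identify two mechanisms, intra-class contrasting and inter-class feature sharing, by which MMCL outperforms supervised learning (SL). Their analysis treats two specific data models, linear encoders and a linearized loss, and compares particular algorithms. It leaves three questions open. How much robustness can captions provide? Does the actual CLIP loss extract all of it? Could a better supervised method do equally well?

We answer these questions without a parametric model of the data.

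**(1) The data and the captions set the limit.** We define a *caption modulus* $\omega$ and prove that the minimax excess test error is $\Theta(\omega(\sqrt{d/n}))$ (Theorem 4.2). The bounds match for each training distribution, test distribution and captioning process separately. The worst case is taken only over how features appear in images. When captions are just labels, this gives an error floor for every supervised method.

**(2) The contrastive loss reaches the limit when its batch is large enough.** We bound the zero-shot test error of every near-minimizer of the minibatch CLIP loss by the same modulus (Theorem 4.4). The batch size enters through one factor, $1+M/B$, which cannot be improved (Theorem 4.6). Pre-training uses no knowledge of the task or the shift. These enter only through the prompt weights.

We then evaluate the modulus. Both mechanisms of Xue et al. have counterparts for nonlinear images, including test domains that never occur in training. When a caption mentions each context feature with probability $\pi$, ordinary prompts can fail completely. Signed prompts succeed for every $\pi>0$, with a phase transition in sample complexity at $\pi=1/2$.

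## 2 Related Works

**Theory of MMCL.** Nakada et al. (2023) analyze linear encoders, and Chen et al. (2024) bound zero-shot error under a completeness condition. Wang et al. (2024) show that CLIP can also rely on spurious features. Two general analyses are closest to ours.

Oko et al. (2025) show that near-minimizers of the CLIP loss are approximately sufficient statistics. Their zero-shot bound concerns the pre-training distribution, and assumes that scores and density ratios are bounded above and below. Mehta & Harchaoui (2025) model zero-shot prediction as a conditional expectation $\mathbb E[g(t)\mid x]$, and our readout estimates a quantity of this form. They handle a change of image distribution through a bounded likelihood ratio or an additive total variation term. Our guarantee needs neither, and has a matching lower bound for each shift.

It is known that a batch of size $B$ certifies at most $\log B$ nats of information (Poole et al., 2019). Chen et al. (2021) observed that random bits shared by two views suppress other features. Theorem 4.6 uses their device.

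**Distribution shift.** Alabdulmohsin et al. (2023), Tsai et al. (2024) and Rahiminasab et al. (2026) study when proxies identify a predictor under a shift in a latent variable. Our prompt weights are related to the bridge functions of that literature, and to the corrected losses of Natarajan et al. (2013). Chatterji et al. (2022) obtain minimax rates for group shift with observed groups. We do not assume identifiability, overlap or group labels.

**Statistical tools.** Characterizing the risk of estimating one linear functional by a modulus of continuity is due to Donoho & Liu (1991). The approach through convex duality is due to Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019). We carry it over to learning a classifier under shift. Our analysis of the loss adapts the Hellinger method for likelihoods (Wong & Shen, 1995; Zhang, 2006) to in-batch negatives. The exponent in Section 5 is that of lossy population recovery (Dvir et al., 2012), which Polyanskiy et al. (2017) determined. Its connection to captions and robustness is what we add.

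## 3 A General Framework for MMCL and SL

Throughout, $C$ is an absolute constant unless a dependence is stated, and its value may change between occurrences. Spaces are standard Borel, and we make the usual measurability assumptions on function classes.

### 3.1 Modeling Multimodal Data

**Features, images and captions.** An example has an underlying feature $z\in\mathcal Z$ and a label $y=y(z)\in\{\pm1\}$. Given $z$, an image $x\sim K(\cdot\mid z)$ and a caption $t\sim\Phi(\cdot\mid z)$ are drawn independently. The *image model* $K$ and the *captioner* $\Phi$ are arbitrary Markov kernels.

**Distribution shift.** The training set consists of $n$ independent pairs $(x_i,t_i)$ generated from $z\sim P$. At test time $z\sim Q$, where $Q(y=1)=1/2$, and $K$ is unchanged. For a classifier $h$ with values in $\{\pm 1\}$, let $\mathrm{Err}_Q(h)=\Pr_Q(h(x)\ne y)$. The Bayes error is $\mathrm{Err}_Q^*$.

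**Prior knowledge about images.** Let $\mathcal F$ be a convex set of functions $\mathcal Z\to[-1,1]$ that contains the constant $1$ and is closed under negation. We call $K$ *admissible* if, for every classifier $h$,
$$\varphi_h(z):=\mathbb E[h(x)\mid z]\quad\text{belongs to }\mathcal F .$$
By default $\mathcal F$ contains all such functions, so every $K$ is admissible. Section 4.3 uses smaller sets.

A *problem* is a tuple $(P,Q,y,\Phi,\mathcal F)$. A learner may know the problem, but it does not know $K$. In Section 5 it does not know $P$ or $Q$ either.

### 3.2 Multi-Modal Contrastive Learning

**Loss.** A *score* is a real function $s(x,t)$, such as a scaled inner product of nonlinear image and text encoders. For a batch $I\subseteq[n]$ of size $B$, where $2\le B\le n$, the CLIP loss is
$$\ell_I(s)=-\frac1{2B}\sum_{i\in I}\left[\log\frac{e^{s(x_i,t_i)}}{\sum_{j\in I}e^{s(x_i,t_j)}}+\log\frac{e^{s(x_i,t_i)}}{\sum_{j\in I}e^{s(x_j,t_i)}}\right].$$
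Training with random batches minimizes $\mathcal L(s)$, the average of $\ell_I(s)$ over all $I$ of size $B$.

Let $P_X$ and $P_T$ be the training marginals of images and captions. When discussing MMCL, we assume that a training pair has a density $R(x,t)$ with respect to $P_X\times P_T$. The pointwise mutual information $s^*=\log R$ minimizes the population loss (van den Oord et al., 2018). For a training pair, write
$$\tau_M=\Pr(R(x,t)>M).$$

**Definition 3.1.** Let $d\ge1$ and $\alpha\ge0$. A data-dependent score $\hat s$ is *$(d,\alpha)$-trained* if it lies in a fixed class that has a $1/n$-net of size at most $e^d$ in the supremum norm, and $\mathbb E[\mathcal L(\hat s)-\mathcal L(s^*)]\le\alpha$.

For networks that are Lipschitz in bounded parameters, $d$ is the number of parameters up to a logarithmic factor. The quantity $\alpha$ covers approximation and optimization error. We may take $\alpha=0$ if the class contains $s^*$ and $\hat s$ minimizes $\mathcal L$ over it.

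**Prompts for zero-shot classification.** We use the training captions as prompts. For a new image $x$, form the capped softmax
$$\hat\rho_j(x)=\min\{\Lambda,\;c(x)\,e^{\hat s(x,t_j)}\},\qquad j=1,\dots,n,$$
where $\Lambda>1$ and $c(x)>0$ is chosen so that these numbers average to $1$. Given real *prompt weights* $g(t)$, predict
$$\hat h_g(x)=\operatorname{sign}\sum_{j=1}^n g(t_j)\,\hat\rho_j(x).\tag{1}$$
After pre-training, this rule needs only the encoders and text.

### 3.3 Supervised Learning

SL is the case $t=y$, with both labels occurring under $P$. We allow any algorithm on the labeled images. This includes robust training methods, and self-supervised pre-training on those images followed by a probe.

## 4 What Determines the Robustness of MMCL

### 4.1 The Limit Set by Data and Captions

For $\varphi\in\mathcal F$, let $T\varphi(t)=\mathbb E_P[\varphi(z)\mid t]$. This is the part of $\varphi$ that a training caption reveals. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_T)$.

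**Definition 4.1 (Caption modulus).** For $u\ge0$,
$$\omega(u)=\sup\big\{\mathbb E_Q[y\,\varphi(z)]:\ \varphi\in\mathcal F,\ \|T\varphi\|_2\le u\big\}.$$

The function $\omega$ is nondecreasing. Scaling $\varphi$ shows that $\omega(cu)\le c\,\omega(u)$ for $c\ge1$.

**Theorem 4.2.** *Fix any problem, and a class $\mathcal H$ of classifiers with VC dimension $d\ge2$.*

*(a) There is a learner such that, for every admissible $K$,*
$$\mathbb E\,\mathrm{Err}_Q(\hat h)-\inf_{h\in\mathcal H}\mathrm{Err}_Q(h)\le C\,\omega\big(\sqrt{d/n}\big).$$

*(b) For every learner, possibly randomized and with output outside $\mathcal H$, there is an admissible $K$ such that*
$$\mathbb E\,\mathrm{Err}_Q(\hat h)-\inf_{h\in\mathcal H}\mathrm{Err}_Q(h)\ge \tfrac1{48}\,\omega\big(\sqrt{d/n}\big).$$
*This $K$ comes from a fixed family of at most $2^{d/2}$ models. In each of them, $\mathcal H$ contains a Bayes classifier, $R\le2$, and $s^*$ is an inner product of two-dimensional encoders.*

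*(c) For a finite family $\mathcal Q$ of test distributions with moduli $\omega_Q$, one can learn a single classifier with*
$$\mathbb E\max_{Q\in\mathcal Q}\mathrm{Err}_Q(\hat h)\le\inf_{h\in\mathcal H}\max_{Q\in\mathcal Q}\mathrm{Err}_Q(h)+C\max_{Q\in\mathcal Q}\omega_Q\Big(\sqrt{(d+\log|\mathcal Q|)/n}\Big).$$

The proof is in Appendix B. For complete captions, $t=z$, Cauchy–Schwarz gives $\omega(u)\le u\sqrt{1+\chi^2(Q\|P)}$, the familiar rate of importance weighting. Labels behave very differently. Let $P_\pm$ and $Q_\pm$ denote the class-conditional distributions.

**Corollary 4.3.** *With the default $\mathcal F$, for every $n$ and every SL algorithm there is an image model on which the expected excess test error is at least*
$$\tfrac1{96}\big(\mathrm{TV}(P_+,Q_+)+\mathrm{TV}(P_-,Q_-)\big).$$

### 4.2 The Robustness Achieved by the Contrastive Loss

The learner in Theorem 4.2(a) is trained for a particular task and shift. Our main result shows that one contrastive model can replace all of these learners.

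**Theorem 4.4.** *Let $\hat s$ be $(d,\alpha)$-trained with batch size $B$. For any $M\ge1$, set $\Lambda=32M+2B$ and*
$$u^2=\Big(1+\frac MB\Big)\Big(\frac dn+\alpha\Big)+\frac Mn+\tau_M.\tag{2}$$
*For every label function $y$, test distribution $Q$, and set $\mathcal F$ for which $K$ is admissible, there are prompt weights $g$, depending only on the problem and on $u$, such that*
$$\mathbb E\,\mathrm{Err}_Q(\hat h_g)-\mathrm{Err}_Q^*\le C\,\omega(u).$$

The proof is in Appendix C. It needs no bound on the scores or the temperature.

**Corollary 4.5.** *Suppose $R\le M$, $B\le d$ and $\alpha\le d/n$. Then the excess error of MMCL is at most*
$$C\,\omega\Big(\sqrt{(1+M/B)\,d/n}\Big).$$
*If $B\ge M\ge2$, this is $O(\omega(\sqrt{d/n}))$, and no algorithm can guarantee more under the same assumptions, up to a constant factor.*

The first claim follows from (2), since $\tau_M=0$ and $M/n\le(M/B)(d/n)$. The second follows from Theorem 4.2(b), whose optimal scores form a class of size at most $e^d$. The condition $B\le d$ says that the batch size does not exceed the model complexity, as is the case in practice.

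Can the factor $1+M/B$ be removed? Given any problem, form its *$J$-tagged version* by appending to $z$ an independent uniform tag in $[J]$, which the caption always reports. The new set $\mathcal F$ consists of the functions that lie in the old one for each value of the tag. The tag represents a detail that is accurately captioned but irrelevant to the task.

**Theorem 4.6.** *Fix any problem, $J\ge1$, $B\ge2$ and $\alpha>0$. The $J$-tagged version has the same modulus $\omega$. It has two admissible image models with $R\le2J$, and a fixed score that is $(1,\alpha)$-trained under both, with the following property. Every classifier computed from this score and the training captions has, under one of the two models, expected excess error at least*
$$\tfrac1{16}\,\omega\Big(\sqrt{(1+J/B)\,\alpha}\Big).$$

Taking $\alpha=d/n$ and $M=2J$ matches Corollary 4.5. Detail in captions thus has two effects. Relevant detail lowers $\omega$. Irrelevant detail leaves the optimal error unchanged, but can cost a near-minimizer of the CLIP loss a factor $M/B$ in effective sample size.

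### 4.3 The Two Mechanisms for Nonlinear Images

**Intra-class variation.** Let $z=(y,v)$ with $v\in\mathbb R^l$. Suppose the image is an unknown, possibly random, function of $v+\eta\xi$, where $\xi\sim\mathcal N(0,I_l)$ and $\eta>0$. All such models are admissible for
$$\mathcal F=\{z\mapsto\mathbb E f(v+\eta\xi):\ |f|\le1\}.$$

**Theorem 4.7.** *Assume that $v$ is bounded under $P$ and $Q$, and that its training law dominates a positive multiple of Lebesgue measure on some ball. Assume that with a fixed positive probability, independently of $z$, the caption states $v$ exactly and is recognizable as doing so. Fix $\zeta>0$.*

*For any $B\ge2$ and $\alpha\le d/n\le 1$, a $(d,\alpha)$-trained score with suitable $\Lambda$ and $g$ has expected excess error at most*
$$C'(d/n)^{1/2-\zeta},$$
*where $C'$ depends only on the problem and $\zeta$. In contrast, the minimax excess error of SL is bounded away from zero, unless $Q_+-Q_-$ is a linear combination of $P_+$ and $P_-$ as measures on $v$.*

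The supports of $P$ and $Q$ may be disjoint. Captioned variation on one small ball determines how to classify on every bounded domain, although $C'$ may be very large when that domain is far away.

**Inter-class feature sharing.** Suppose every $\varphi\in\mathcal F$ has the form $a^\top\psi(z)$ for a bounded feature map $\psi$. For example, if $v\in\{\pm1\}^l$ and the image is an arbitrary rendering of one randomly chosen coordinate, we can take $\psi=(1,v)$. Put $\Gamma=\mathbb E_P[(T\psi)(T\psi)^\top]$ and $\mu=\mathbb E_Q[y\psi]$. If $\Gamma$ is invertible, Cauchy–Schwarz gives
$$\omega(u)\le u\sqrt{\mu^\top\Gamma^{-1}\mu}.$$
The matrix $\Gamma$ pools all training examples. It can therefore be invertible even if two features always occur together in the class of interest, because captions from other classes separate them.

## 5 How Rich Must the Captions Be?

We now study a set-valued version of the feature masking model of Xue et al. (2024), with no assumption on how features co-occur or how images look.

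**Definition 5.1 (Feature masking).** Let $z=(y,A)$, where $A\subseteq[m]$ is the set of context features in the image. The caption is $t=(y,A')$, where $A'$ keeps each element of $A$ independently with probability $\pi\in(0,1]$. Each class $c\in\{\pm1\}$ has a set $F_c\subseteq[m]$ of usual context features. Its out-of-context group is
$$G_c=\{y=c,\ A\cap F_c=\emptyset\}.$$
We assume $P(G_c)\ge\gamma$, and test on $Q=\frac12P(\cdot\mid G_+)+\frac12P(\cdot\mid G_-)$.

**Ordinary prompts give partial robustness.** The usual prompt for class $c$ is its bare name, $(c,\emptyset)$.

**Proposition 5.2.** *Let $F_\pm=[m]$, and use the optimal score $s^*$.*

*(a) Comparing the two bare prompts gives the Bayes classifier for the distribution obtained by reweighting $P$ by $(1-\pi)^{|A|}$ and balancing the classes. If every nonempty $A$ has at least $k$ elements, its excess error on $Q$ is at most $2(1-\pi)^k/\gamma$.*

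*(b) If $\gamma<(1-\pi)/4$, there is an instance with $\mathrm{Err}_Q^*=0$ on which every ordinary prompt ensemble has test error $1$. An ordinary ensemble scores a class by a convex combination of the scores, or exponentiated scores, of captions of that class.*

Part (a) gives a distribution-free reason for the robustness of standard zero-shot classification. A prompt that mentions no context is evidence that little context is present.

**Signed prompts remove the remaining bias.** Consider learners that know $\pi$, $\gamma$ and $F_\pm$, but not $P$ or $K$. Let $n_\pi$ be the smallest sample size at which such a learner can guarantee expected excess error at most $\varepsilon$ relative to a class of VC dimension $d$, for all $m$, $F_\pm$, $P$ and $K$. Write $r=(1-\pi)/\pi$.

**Theorem 5.3.** *Let $d\ge2$, $0<\gamma\le1/4$ and $0<\varepsilon\le10^{-3}$. For $\pi\ge1/2$,*
$$n_\pi=\Theta\Big(\frac{d}{\gamma\varepsilon^2}+\frac{(1-\pi)\,d}{\gamma^2\varepsilon^2}\Big).$$
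*For $\pi<1/2$, there are positive constants $c_\pi,C_\pi$ such that*
$$c_\pi\,d\,\Big(\gamma\varepsilon\log\frac1{\gamma\varepsilon}\Big)^{-2r}\le n_\pi\le C_\pi\,d\,(\gamma\varepsilon)^{-2r}.$$
*If $R\le B\le d$ and $\alpha\le d/n$, MMCL attains the upper bounds, relative to the Bayes error, with explicit prompt weights.*

The bounds do not depend on the number of context features. The cost of a rare group is $\gamma^{-1}$ for complete captions and $\gamma^{-2}$ for fixed $\pi\in[1/2,1)$. Below $1/2$, it is $\gamma^{-2(1-\pi)/\pi}$ up to logarithms.

For $\pi\ge1/2$, a prompt that mentions $j$ usual context features gets weight proportional to $(-r)^j$ in favor of its class. Thus "a cow" has weight $1$, "a cow on grass" has weight $-r$, and "a cow on grass by a barn" has weight $r^2$.

## 6 Conclusion

The training distribution and the captions jointly determine the achievable robustness to a given shift, through the modulus $\omega$. With a large enough batch, the contrastive loss preserves this robustness for all tasks at once. Recovering it can require negative prompt weights.

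Our results are statistical. They do not show that gradient descent finds a score with small $\alpha$. Theorem 4.6 concerns near-minimizers, and exact minimizers over special classes may do better. The optimal weights require a description of the shift and of the captioner. Finally, the lower bounds are worst cases over image models, so they do not predict a gap between MMCL and SL on every dataset.

## A Preliminaries

### A.1 Optimal Prompt Weights

**Lemma A.1.** *Let $u>0$ and write $\omega=\omega(u)$. There is a function $g$ with $\|g\|_2\le\omega/u$, $\|g\|_\infty\le\omega/u^2$, and*
$$\big|\mathbb E_Q[y\varphi]-\langle g,T\varphi\rangle\big|\le2\omega\qquad\text{for all }\varphi\in\mathcal F.$$

*Proof.* For $f\in L^2(P_T)$, define
$$\Psi(f)=\sup_{\varphi\in\mathcal F}\Big\{\mathbb E_Q[y\varphi]-\frac\omega u\|T\varphi-f\|_2\Big\}.$$
The expression in braces is jointly concave and $\mathcal F$ is convex, so $\Psi$ is concave. It is also finite and $(\omega/u)$-Lipschitz. Hence it has a supergradient $g_0$ at $0$, with $\|g_0\|_2\le\omega/u$.

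If $\|T\varphi\|_2\le u$, then $\mathbb E_Q[y\varphi]\le\omega$. Otherwise, scaling $\varphi$ by $u/\|T\varphi\|_2$ gives $\mathbb E_Q[y\varphi]\le(\omega/u)\|T\varphi\|_2$. Thus $\Psi(0)\le\omega$, and
$$\mathbb E_Q[y\varphi]\le\Psi(T\varphi)\le\omega+\langle g_0,T\varphi\rangle.$$
Applying this also to $-\varphi$ gives $|\mathbb E_Q[y\varphi]-\langle g_0,T\varphi\rangle|\le\omega$.

If $\omega=0$, take $g=0$. Otherwise take $g=g_0\mathbf 1\{|g_0|\le\omega/u^2\}$. Since $|T\varphi|\le1$, this changes the inner product by at most $\|g_0\|_2^2\,u^2/\omega\le\omega$. ∎

### A.2 From Correlation Estimates to Classifiers

Let $V_Q(h)=\mathbb E_Q[yh(x)]=1-2\,\mathrm{Err}_Q(h)$ and $V_g(h)=\mathbb E_P[g(t)h(x)]$. If $\hat h$ maximizes a functional $\hat V$ over a class, then, with $h$ ranging over that class,
$$\mathrm{Err}_Q(\hat h)-\inf_h\mathrm{Err}_Q(h)\le\sup_h|\hat V(h)-V_Q(h)|.\tag{3}$$
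Each of our learners maximizes a functional $\hat V_g$ that is linear in $g$. We will show that, for every fixed bounded $g$,
$$\mathbb E\sup_h|\hat V_g(h)-V_g(h)|\le C\big(u\|g\|_2+u^2\|g\|_\infty\big).\tag{4}$$

This suffices for an excess error of $C\omega(u)$. Indeed, $V_Q(h)=\mathbb E_Q[y\varphi_h]$, and conditional independence gives $V_g(h)=\langle g,T\varphi_h\rangle$. For the weights of Lemma A.1, these differ by at most $2\omega(u)$, and the right side of (4) is at most $C\omega(u)$.

## B Analysis for General Learners

### B.1 Proof of Theorem 4.2(a) and (c)

Let $\hat V_g(h)=\frac1n\sum_ig(t_i)h(x_i)$. The class $\{gh:h\in\mathcal H\}$ has envelope $|g|$. Its uniform $L^2$ covering numbers relative to this envelope are bounded by those of $\mathcal H$, as one sees by reweighting the measure by $g^2$. The maximal inequality for VC classes (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
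$$\mathbb E Z_g\le C\|g\|_2\sqrt{d/n},\qquad Z_g:=\sup_{h\in\mathcal H}|\hat V_g(h)-V_g(h)|.$$
This is (4) with $u=\sqrt{d/n}$, which proves (a).

For (c), let $u^2=(d+\log|\mathcal Q|)/n$, and take $g_Q$ from Lemma A.1 for each $Q$. By Bousquet (2002), with probability at least $1-e^{-a}$,
$$Z_g\le C\big(\mathbb EZ_g+\|g\|_2\sqrt{a/n}+\|g\|_\infty a/n\big).$$
A union bound and integration give $\mathbb E\max_QZ_{g_Q}\le C\max_Q\omega_Q(u)$. Hence $\min_Q\hat V_{g_Q}(h)$ approximates $\min_QV_Q(h)$ uniformly over $\mathcal H$, with expected error at most $C\max_Q\omega_Q(u)$. Its maximizer satisfies (c). ∎

### B.2 Proof of Theorem 4.2(b)

**Construction.** Let $u=\sqrt{d/n}$. Choose a function that is feasible in Definition 4.1 and attains at least half the supremum, and divide it by $4$. This gives $\varphi\in\mathcal F$ with
$$|\varphi|\le\tfrac14,\qquad\|T\varphi\|_2\le u/4,\qquad\theta:=\mathbb E_Q[y\varphi]\ge\omega(u)/8.\tag{5}$$
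Let $k=\lfloor d/2\rfloor$, and index $2k$ points shattered by $\mathcal H$ by $(i,b)\in[k]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^k$, the model $K_\sigma$ draws $i$ uniformly and then draws $b$ with mean $\sigma_i\varphi(z)$.

For any classifier $h$, the function $\varphi_h$ is an average of functions from $\{\pm1,\pm\varphi\}$. So $K_\sigma$ is admissible. Moreover,
$$R((i,b),t)=\frac{1+b\sigma_iT\varphi(t)}{1+b\sigma_i\mathbb E_P\varphi}\in[3/5,\,5/3].$$
This depends on the image only through the sign $b\sigma_i$, so $\log R$ is an inner product in $\mathbb R^2$.

**Excess error.** Put $a_i=\frac12(h(i,1)-h(i,-1))\in[-1,1]$. Since $\mathbb E_Qy=0$, we have $V_Q(h)=\frac\theta k\sum_i\sigma_ia_i$. The rule $h(i,b)=\sigma_ib$ is therefore Bayes optimal, and it is realized in $\mathcal H$. The excess error of any $h$ is
$$\frac\theta2\Big(1-\frac1k\sum_i\sigma_ia_i\Big).\tag{6}$$

**Assouad's argument.** A training pair has density $1+b\sigma_iT\varphi(t)$ with respect to the product of the uniform distribution and $P_T$. If $\sigma$ and $\sigma'$ differ in one coordinate, the squared Hellinger distance between the two laws is
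$$\frac1k\,\mathbb E\Big(\sqrt{1+T\varphi}-\sqrt{1-T\varphi}\Big)^2\le\frac{2\|T\varphi\|_2^2}k\le\frac3{8n},$$
using $d\le3k$. The laws of the full samples are then within total variation $\sqrt{3/8}<2/3$. For uniform $\sigma$, every learner thus has $\mathbb E[\sigma_ia_i]\le2/3$. By (6), its average excess error is at least $\theta/6\ge\omega(u)/48$. ∎

### B.3 Proof of Corollary 4.3

Choose sets $S_c$ with $Q_c(S_c)-P_c(S_c)=\mathrm{TV}(P_c,Q_c)$. On $\{y=c\}$, let $\varphi=c\,(\mathbf 1_{S_c}-P_c(S_c))$. Then $|\varphi|\le1$ and $\mathbb E_P[\varphi\mid y]=0$. Hence $\omega(0)\ge\frac12\sum_c\mathrm{TV}(P_c,Q_c)$, and Theorem 4.2(b) applies. ∎

## C Analysis for MMCL

We first show that the learned softmax is accurate within a random batch. We then pass from batches to the full set of prompts, and finally to the test distribution. Below, $\operatorname{avg}$ denotes an average over indices in $[n]$.

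### C.1 Accuracy within a Batch

For a batch $I$ and $j\in I$, define
$$q_s(j\mid x)=\frac{e^{s(x,t_j)}}{\sum_{k\in I}e^{s(x,t_k)}},\qquad \bar R_I(x)=\frac1B\sum_{j\in I}R(x,t_j).$$
Write $q_*$ for $q_{s^*}$, which is defined wherever $\bar R_I>0$. The measure $\bar R_I\,dP_X$ has mass one. Set
$$D_I(s)=\int\sum_{j\in I}\Big(\sqrt{q_*(j\mid x)}-\sqrt{q_s(j\mid x)}\Big)^2\bar R_I\,dP_X,$$
and let $D(s)$ be the average of $D_I(s)$ over all batches.

**Lemma C.1.** *If $\hat s$ is $(d,\alpha)$-trained, then $\mathbb E D(\hat s)\le2\alpha+14d/n$.*

*Proof.* Fix $s$ and $I$, and let
$$U=\prod_{i\in I}\frac{q_s(i\mid x_i)}{q_*(i\mid x_i)}.$$
Given the captions, the images are independent. The image $x_i$ has density $R(x,t_i)=B\bar R_I(x)q_*(i\mid x)$ with respect to $P_X$. By the inequality of arithmetic and geometric means,
$$\mathbb E\big[\sqrt U\mid(t_i)_{i\in I}\big]=\prod_{i\in I}B\int\sqrt{q_s(i\mid x)q_*(i\mid x)}\,\bar R_I\,dP_X\le\Big(1-\frac{D_I(s)}2\Big)^B.$$
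Therefore $\mathbb E[\sqrt U\,e^{BD_I(s)/2}]\le1$.

Let $U'$ be the corresponding product for the text-to-image term of the loss. Conditioning on the images instead gives $\mathbb E\sqrt{U'}\le1$. Since $UU'=\exp(-2B(\ell_I(s)-\ell_I(s^*)))$, Cauchy–Schwarz yields
$$\mathbb E\,e^{BW_I(s)/4}\le1,\qquad W_I(s):=D_I(s)-2\big(\ell_I(s)-\ell_I(s^*)\big).$$

Let $W(s)=D(s)-2(\mathcal L(s)-\mathcal L(s^*))$ be the average of $W_I(s)$, and let $k=\lfloor n/B\rfloor$. Following Hoeffding (1963), write $W(s)$ as an average, over permutations of the sample, of averages over $k$ disjoint batches. Disjoint batches are independent, so Jensen's inequality gives $\mathbb E\,e^{kBW(s)/4}\le1$. Since $kB\ge n/2$, the expected maximum of $W$ over the net is at most $8d/n$.

If $\|s-s'\|_\infty\le1/n$, then $|\mathcal L(s)-\mathcal L(s')|\le2/n$ and $q_s\ge e^{-2/n}q_{s'}$. The latter implies $D(s)\le D(s')+2/n$. Hence $\mathbb EW(\hat s)\le(8d+6)/n$, which proves the lemma. ∎

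### C.2 From Batches to All Prompts

A batch determines scores only up to its own additive constant. The next lemma, which is deterministic, bounds the cost of using one normalization for all captions.

**Lemma C.2.** *Let $\rho\in[0,\infty)^n$ have average $1$, let $w\in(0,\infty)^n$, and let $\Lambda\ge2B$. Choose $c$ so that $\hat\rho_j=\min\{\Lambda,cw_j\}$ has average $1$. For a uniformly random batch $I$, put*
$$\Delta=\mathbb E_I\,\frac1B\min_{\lambda\in\mathbb R}\sum_{j\in I}\big(\sqrt{\rho_j}-\lambda\sqrt{w_j}\big)^2,\qquad\tau=\operatorname{avg}_j\rho_j\mathbf 1\{\rho_j>\Lambda/16\}.$$
*Then*
$$\operatorname{avg}_j\big(\sqrt{\rho_j}-\sqrt{\hat\rho_j}\big)^2\le192\,\frac\Lambda B\,\Delta+50\,\tau.$$

*Proof.* Rescale $w$ so that $c=1$. The left side is at most $2$, so we may assume $\tau\le1/16$. Define
$$e_{jk}=\big(\sqrt{\rho_kw_j}-\sqrt{\rho_jw_k}\big)^2,\qquad E=\operatorname{avg}_{j,k}\frac{e_{jk}}{w_j+w_k+\Lambda}.$$

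*Step 1: batches control pairs.* By Lagrange's identity, the minimum over $\lambda$ equals
$$\frac{\sum_{j<k,\ j,k\in I}e_{jk}}{\sum_{j\in I}w_j}.$$
Condition on two distinct indices $j,k$ lying in $I$. The sum of $\hat\rho$ over the rest of $I$ is $0$ if $B=2$. Otherwise it has mean at most $(B-2)n/(n-2)\le B$. By Markov's inequality, it is less than $\Lambda$ with probability at least $1/2$. In that event none of these entries is capped, so the denominator above is at most $w_j+w_k+\Lambda$. A given pair lies in $I$ with probability $B(B-1)/(n(n-1))$. Hence
$$\Delta\ge\frac{B-1}4E\ge\frac B8E.\tag{7}$$

*Step 2: few entries are capped.* Let $S=\{j:w_j\le\Lambda\}$, and let $f$ be the fraction of indices outside $S$. Then $f\le1/\Lambda$, and
$$\operatorname{avg}_j\rho_j\mathbf 1\{j\notin S\}\le\Lambda f/16+\tau\le1/8.\tag{8}$$
Fix $j\notin S$ with $\rho_j\le\Lambda/16$. For $k\in S$ we have $w_j+w_k+\Lambda\le3w_j$. By (8) and the triangle inequality in $\ell^2$,
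$$\operatorname{avg}_k\frac{e_{jk}}{w_j+w_k+\Lambda}\ge\frac13\operatorname{avg}_k\mathbf 1\{k\in S\}\Big(\sqrt{\rho_k}-\sqrt{\rho_j/w_j}\,\sqrt{\hat\rho_k}\Big)^2\ge\frac13\Big(\sqrt{\tfrac78}-\tfrac14\Big)^2\ge\frac17.$$
Such indices $j$ therefore form a fraction at most $7E$. Indices with $\rho_j>\Lambda/16$ form a fraction at most $16\tau/\Lambda$. Thus
$$f\le7E+16\tau/\Lambda.\tag{9}$$

*Step 3: pairs control the distance.* Let $\hat e_{jk}$ be $e_{jk}$ with $\hat\rho$ in place of $w$, and let $a=\operatorname{avg}_j\sqrt{\rho_j\hat\rho_j}\in[0,1]$. The quantity to be bounded is
$$2(1-a)\le2(1-a^2)=\operatorname{avg}_{j,k}\hat e_{jk}.$$
Pairs in $S\times S$ contribute at most $3\Lambda E$. For the other pairs, use $\hat e_{jk}\le\rho_k\hat\rho_j+\rho_j\hat\rho_k$. By (8), they contribute at most
$$2\operatorname{avg}_j(\hat\rho_j+\rho_j)\mathbf 1\{j\notin S\}\le3\Lambda f+2\tau.$$
By (9), the total is at most $24\Lambda E+50\tau$. Now apply (7). ∎

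### C.3 Proof of Theorem 4.4

Write $R_j(x)=R(x,t_j)$ and $\bar R(x)=\operatorname{avg}_jR_j(x)$. Define
$$H^2=\int\operatorname{avg}_j\Big(\sqrt{R_j}-\sqrt{\bar R\,\hat\rho_j}\Big)^2dP_X.$$

**Step 1: $\mathbb EH^2\le Cu^2$.** For each $x$ with $\bar R(x)\ge1/2$, apply Lemma C.2 with $\rho_j=R_j/\bar R$ and $w_j=e^{\hat s(x,t_j)}$, and multiply the conclusion by $\bar R$. Since $\Lambda\ge32M$, the inequality $\rho_j>\Lambda/16$ implies $R_j>M$. Choosing $\lambda=(\sum_{j\in I}\rho_j/\sum_{j\in I}w_j)^{1/2}$ shows that
$$\bar R\,\Delta\le\mathbb E_I\,\bar R_I\sum_{j\in I}\Big(\sqrt{q_*(j\mid x)}-\sqrt{q_{\hat s}(j\mid x)}\Big)^2.$$
For the remaining $x$, the integrand of $H^2$ is at most $2\bar R\le1$. Integrating and taking expectations gives
$$\mathbb EH^2\le192\,\frac\Lambda B\,\mathbb ED(\hat s)+50\,\tau_M+\int\Pr\big(\bar R(x)<\tfrac12\big)\,dP_X.$$

To bound the last term, let $\tau(x)=\int R\,\mathbf 1\{R>M\}\,dP_T$, so that $\int\tau\,dP_X=\tau_M$. The set where $\tau(x)>1/4$ has measure at most $4\tau_M$. Elsewhere, $\operatorname{avg}_jR_j\mathbf 1\{R_j\le M\}$ has mean at least $3/4$ and variance at most $M/n$. There, Chebyshev's inequality gives $\Pr(\bar R(x)<1/2)\le16M/n$. Lemma C.1 now yields $\mathbb EH^2\le Cu^2$.

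**Step 2: the estimate (4).** The rule (1) maximizes, over all classifiers, the functional
$$\hat V_g(h)=\int h\,\bar R\,\operatorname{avg}_j\big(g(t_j)\hat\rho_j\big)\,dP_X.$$
Compare it with $\tilde V_g(h)=\int h\operatorname{avg}_j(g(t_j)R_j)\,dP_X$. For $a,b\ge0$,
$$|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2.$$
Together with Cauchy–Schwarz and $\int R_j\,dP_X=1$, this gives
$$\sup_h|\hat V_g(h)-\tilde V_g(h)|\le2H\big(\operatorname{avg}_jg(t_j)^2\big)^{1/2}+\|g\|_\infty H^2.$$
By Step 1, the expectation is at most $C(u\|g\|_2+u^2\|g\|_\infty)$.

Next,
$$\sup_h|\tilde V_g(h)-V_g(h)|\le\int\Big|\operatorname{avg}_jg(t_j)R_j(x)-\int g(t)R(x,t)\,dP_T\Big|\,dP_X.$$
Split $R$ into $R\mathbf 1\{R\le M\}$ and $R\mathbf 1\{R>M\}$. By the variance bound and Jensen's inequality, the first part contributes at most $\|g\|_2\sqrt{M/n}$ in expectation. The second contributes at most
$$2\,\mathbb E_P\big[|g(t)|\mathbf 1\{R>M\}\big]\le2\|g\|_2\sqrt{\tau_M}.$$
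This proves (4), and Appendix A.2 completes the proof. ∎

### C.4 Proof of Theorem 4.6

**The modulus is unchanged.** Averaging a function over the tag gives an element of the original $\mathcal F$. This preserves $\mathbb E_Q[y\varphi]$ and, by Jensen's inequality, does not increase $\|T\varphi\|_2$. Functions that ignore the tag give the reverse inequality.

**The models.** Let $u^2=(1+J/B)\alpha$, and choose $\varphi$ as in (5). Take the two models of Appendix B.2 with $k=1$, and append the tag to the image. Both are admissible. If $R_0$ is the density ratio without tags, then
$$R=J\,\mathbf 1\{\text{tags agree}\}\,R_0\le2J.$$
Let $I_0$ be the mutual information between image and caption without tags. Comparing with the uniform distribution on $b$, and bounding KL divergence by $\chi^2$ divergence, gives $I_0\le\|T\varphi\|_2^2\le u^2/16$.

**The score.** Let $s_0=\lambda\mathbf 1\{\text{tags agree}\}$. Consider the image-to-text loss of example $1$ in a batch. Let $N$ be the number of examples in the batch that share its tag, including itself. Its loss under $s_0$ is at most $\log N+Be^{-\lambda}$. Its loss under $s^*$ is
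$$\log N-\log\big(R_0(x_1,t_1)/\bar R_0\big),$$
where $\bar R_0$ is the average of $R_0(x_1,t_j)$ over those $N$ examples.

The last logarithm vanishes if $N=1$. Given the tags, a change of measure and symmetry show that $\mathbb E[1/\bar R_0]=1$. By Jensen's inequality, the conditional mean of that logarithm is at most $I_0$. The text-to-image loss is handled in the same way. Since $\Pr(N\ge2)\le\min\{1,B/J\}$,
$$\mathbb E[\mathcal L(s_0)-\mathcal L(s^*)]\le\min\{1,B/J\}\frac{u^2}{16}+Be^{-\lambda}\le\frac\alpha8+Be^{-\lambda}.$$
This is at most $\alpha$ for large $\lambda$.

**The error.** Neither $s_0$ nor the law of the captions depends on $\sigma$. By (6), averaged over the test tag, any classifier computed from them has excess error $\theta/2\ge\omega(u)/16$ on average over $\sigma=\pm1$. ∎

## D Analysis for Unseen Domains

We prove Theorem 4.7. In this appendix, constants may depend on the problem.

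**The modulus.** Let $\varphi(v)=\mathbb Ef(v+\eta\xi)$ satisfy $\|T\varphi\|_2\le u$. Let $S$ be a cube inside the given ball. The assumptions on $P$ and on the captions give $\|\varphi\|_{L^2(S)}\le Cu$.

A $k$-th derivative of $\varphi$ in a unit direction is bounded by $\eta^{-k}\mathbb E|\mathrm{He}_k(\xi_1)|\le\eta^{-k}\sqrt{k!}$, where $\mathrm{He}_k$ is the Hermite polynomial. Let $S'$ be a ball containing $S$ and the test support. Let $p$ be the Taylor polynomial of $\varphi$ of degree $k-1$ at its center. Then $|\varphi-p|\le C^k/\sqrt{k!}$ on $S'$.

Expand $p$ in the orthonormal product Legendre basis of $S$. There are at most $k^l$ terms, and each basis function involved is bounded by $C^k$ on $S'$. Hence $\sup_{S'}|p|\le C^k\|p\|_{L^2(S)}$, and so
$$\omega(u)\le C^k\big(u+1/\sqrt{k!}\big).$$
The least $k$ with $\sqrt{k!}\ge1/u$ is $o(\log(1/u))$. Thus $\omega(u)\le u^{1-o(1)}$ as $u\to0$.

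**The rate of MMCL.** Let $\nu_v$ be the density of $v+\eta\xi$. By data processing and joint convexity of $f$-divergences, for every integer $a\ge1$,
$$\iint R^{a+1}\,dP_X\,dP_T\le\sup_{v,v'}\int\nu_v^{a+1}\nu_{v'}^{-a}=\sup_{v,v'}\exp\Big(\frac{a(a+1)\|v-v'\|^2}{2\eta^2}\Big)=:C_a<\infty,$$
where $v,v'$ range over the training support. Hence $\tau_M\le C_aM^{-a}$. With $M=(n/d)^{1/a}$, the quantity (2) is $O((d/n)^{1-1/a})$. For large $a$, Theorem 4.4 gives the claim.

**The floor for SL.** Gaussian convolution is injective on finite signed measures. So if $Q_+-Q_-$ is outside the span of $P_\pm$, the same holds for their convolutions, viewed in $L^1$. By Hahn–Banach, some $f$ with $|f|\le1$ integrates to zero against both convolved $P_\pm$, and to a positive number against the convolved $Q_+-Q_-$. Thus $\omega(0)>0$ for the captioner $t=y$.

Now apply Theorem 4.2(b). Its image models have the required form: if $\varphi$ is the Gaussian smoothing of $f$, draw $b$ with mean $\sigma_if(v+\eta\xi)$. ∎

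## E Analysis for Feature Masking

### E.1 Proof of Proposition 5.2

(a) By Bayes' rule, the law of $z$ given the caption $(c,\emptyset)$ is proportional to $\mathbf 1\{y=c\}(1-\pi)^{|A|}P(z)$. The function $R(\cdot,(c,\emptyset))$ is the density of the resulting image. Comparing the two densities is the Bayes rule for their equal mixture. This mixture is within total variation $(1-\pi)^k/\gamma$ of $Q$, which gives the bound.

(b) Take $m=1$. For each $c$, give mass $\gamma$ to $(c,\emptyset)$ and mass $\frac12-\gamma$ to $(c,\{1\})$. Let $x=y$ if $A=\{1\}$, and $x=-y$ otherwise. Then $P_X$ is uniform. Since $(\frac12-\gamma)(1-\pi)>\gamma$, we have $R(x,t)>1$ when the class of $t$ is $x$, and $R(x,t)<1$ otherwise. Every ordinary ensemble therefore predicts $x$, whereas $y=-x$ under $Q$. ∎

### E.2 Upper Bounds in Theorem 5.3

**The weights.** We construct a function $\kappa$ such that
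$$\big|\mathbb E\,\kappa(\mathrm{Bin}(w,\pi))-\mathbf 1\{w=0\}\big|\le\delta\qquad\text{for all integers }w\ge0.\tag{10}$$

For $\pi\ge1/2$, take $\kappa(j)=(-r)^j$ with $0^0=1$, the unbiased estimator from population recovery (Dvir et al., 2012). The binomial theorem gives (10) with $\delta=0$, and $\mathbb E\,\kappa(\mathrm{Bin}(w,\pi))^2=r^w$. Also $|\kappa|\le1$.

For $\pi<1/2$, let $\delta=\gamma\varepsilon/8$. We use three classical facts about the Laguerre polynomials $L_j$ (DLMF, Chapter 18), valid for $v\ge0$:
$$\mathbb E\,L_{\mathrm{Bin}(w,\pi)}(v/\pi)=L_w(v),\qquad\int_0^\infty e^{-v}L_w(v)\,dv=\mathbf 1\{w=0\},\qquad|L_j(v)|\le e^{v/2}.$$
Define
$$\kappa(j)=\int_0^{2\log(2/\delta)}e^{-v}L_j(v/\pi)\,dv.$$
The three facts give (10). Since $\frac1{2\pi}-1=\frac{r-1}2>0$, the third also gives $\|\kappa\|_\infty\le C_\pi\delta^{1-r}$.

**The classifier.** Let $g_c(t)=\mathbf 1\{y=c\}\,\kappa(|A'\cap F_c|)$, $p_c=P(G_c)$, and $\hat p_c=\frac1n\sum_ig_c(t_i)$. Use either learner with the weights
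$$g=\frac{g_+}{2\hat p_+}-\frac{g_-}{2\hat p_-},$$
and predict arbitrarily if some $\hat p_c\le0$. For MMCL, take $M=B$. Both learners satisfy (4) with $u=\sqrt{d/n}$.

Let $e_c$ be the larger of $|\hat p_c-p_c|$ and $\sup_h|\hat V_{g_c}(h)-\mathbb E_P[\mathbf 1_{G_c}h(x)]|$. By (4) and (10),
$$\mathbb Ee_c\le\delta+C\big(u\|g_c\|_2+u^2\|g_c\|_\infty\big).$$
If $e_c\le p_c/2$, then $\hat V_{g_c}(h)/\hat p_c$ is within $4e_c/p_c$ of $\mathbb E_P[h(x)\mid G_c]$. When this holds for both classes, (3) bounds the excess error by $2\sum_ce_c/p_c$. Otherwise that bound exceeds $1$ and holds trivially.

For $\pi\ge1/2$, we have $\|g_c\|_2^2\le p_c+r$ and $r\le2(1-\pi)$. Since $p_c\ge\gamma$, the expected excess error is at most $C(u\sqrt{\gamma+1-\pi}+u^2)/\gamma$. For $\pi<1/2$ and $u\le1$, it is at most $\varepsilon/2+C_\pi u\,\delta^{1-r}/\gamma$. Each bound is at most $\varepsilon$ at the stated sample size. ∎

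### E.3 Lower Bounds in Theorem 5.3

**Reduction.** For a summable sequence $a=(a_w)_{w\ge0}$, define its thinning by $a'_j=\sum_wa_w\Pr(\mathrm{Bin}(w,\pi)=j)$. Put $\delta=100\gamma\varepsilon$. Suppose $p$ is a distribution on $\{0,\dots,m\}$ and $a$ is a sequence with
$$p_0=2\gamma,\qquad a_0=\delta,\qquad|a_w|\le p_w\ \text{ for all }w.$$
Let $F_\pm=[m]$. Under $P$, draw $y$ uniformly, draw $|A|\sim p$ independently, and choose $A$ uniformly among sets of that size. Then $P(G_c)=\gamma$. Set $\varphi(z)=y\,a_{|A|}/p_{|A|}$, with $0/0=0$. Given the sizes of $A$ and $A'$, the set $A'$ is uniform. Therefore
$$\mathbb E_Q[y\varphi]=50\varepsilon,\qquad\|T\varphi\|_2^2=\chi:=\sum_j\frac{(a'_j)^2}{p'_j}.$$
If $n\le d/\chi$, Theorem 4.2(b) gives excess error at least $50\varepsilon/48>\varepsilon$. Hence $n_\pi\ge d/\chi$.

**The case $\pi\ge1/2$.** Take $m=1$, $p_1=1-2\gamma$ and $a_1=0$. Then
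$$\chi=\frac{\delta^2}{2\gamma+(1-2\gamma)(1-\pi)}\le\frac{2\delta^2}{\gamma+1-\pi},$$
as required.

**The case $\pi<1/2$.** We follow the generating function method of Polyanskiy et al. (2017), and first allow infinite support. Define $\beta$ by $e^{-\beta}/(2\beta)=\delta$. Since $\delta\le1/40$, we have $2\le\beta\le\log(1/\delta)$. Let $\lambda=1-1/\beta$ and
$$f(\zeta)=\sum_{w\ge0}a_w\zeta^w=\frac1{2\beta}\exp\Big(-\beta\,\frac{1+\lambda\zeta}{1-\lambda\zeta}\Big).$$
Then $a_0=\delta$. Since $|f|\le1/(2\beta)$ for $|\zeta|<1/\lambda$, Cauchy's estimate gives $|a_w|\le\lambda^w/(2\beta)$. For $w\ge1$, take $p_w=(1-2\gamma)\lambda^{w-1}/\beta$. Then $p$ is a distribution, and $|a_w|\le p_w$.

Thinning substitutes $1-\pi+\pi\zeta$ for $\zeta$ in a generating function. Put $\tilde\pi=\pi+(1-\pi)/\beta$ and $\vartheta=\lambda\pi/\tilde\pi<1$, so that
$$1-\lambda(1-\pi+\pi\zeta)=\tilde\pi(1-\vartheta\zeta).$$
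Expanding the generating function of $p'$ gives
$$p'_j\ge\frac{(1-2\gamma)(1-\pi)}{\beta\tilde\pi}\,\vartheta^j\ge\frac{\vartheta^j}{4\beta}.$$
For $|\vartheta\zeta|<1$ we have $\operatorname{Re}\frac1{1-\vartheta\zeta}\ge\frac12$. Also $1/\tilde\pi-1\ge r-1/(\beta\pi^2)$. Therefore
$$|f(1-\pi+\pi\zeta)|\le\frac1{2\beta}\,e^{1/\pi^2-\beta r}.$$
Parseval's identity on the circle $|\zeta|=\vartheta^{-1/2}$ now yields
$$\chi\le4\beta\sum_j(a'_j)^2\vartheta^{-j}\le C_\pi e^{-2\beta r}.$$

Finally, let $m=\lceil2r\beta^2\rceil$, and move all mass of $a$ and $p$ above $m$ to $m$. This preserves $|a_w|\le p_w$, and changes each sequence by at most $2\lambda^m\le2e^{-2\beta r}$ in $\ell^1$. Thinning does not increase $\ell^1$ distances. On the convex cone $|a|\le p$, the function $a^2/p$ has partial derivatives bounded by $2$ and $1$. So $\chi$ changes by at most $6e^{-2\beta r}$. Since $e^{-\beta}=2\beta\delta$, we conclude that
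$$\chi\le C_\pi\Big(\gamma\varepsilon\log\frac1{\gamma\varepsilon}\Big)^{2r},$$
which gives the stated lower bound. ∎
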